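# Screened Extremum Encoding and Optimal Error Exponents for Distributed Time-Delay Estimation of Baseband Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Two distant sensors observe white complex Gaussian signals that differ by noise, an unknown phase and an unknown integer delay of magnitude at most $d_m$. One sensor describes $N$ consecutive samples with $k$ bits, and the other must find the delay. Extremum encoding is known to have error exponent $\mathrm{SNR}/(2+\mathrm{SNR})$ per bit. We study the best exponent over all one-way schemes at a fixed finite signal-to-noise ratio (SNR). When $d_m$ is subexponential in $k$, it takes three values: $\mathrm{SNR}/(2+\mathrm{SNR})$ for $N\le2d_m$, an explicit larger value for $2d_m<N\le4d_m$, and $\mathrm{SNR}/2$ for $N>4d_m$. In each case $N$ must exceed the lower end of its range by much more than $k$. For a fixed delay spread, the known exponent is thus improved by the factor $1+\mathrm{SNR}/2$, and no further gain is possible. For exponentially growing $d_m$ and $N\gg k$, we find the optimal exponent at every growth rate, provided that $N/d_m$ stays below a constant smaller than 2 or above a constant larger than 4.

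**Index Terms:** Time-delay estimation, distributed estimation, compression for estimation, error exponents, converse bounds.

## 1. Introduction

Time-delay estimation (TDE) between separate receivers underlies passive localization and synchronization. When the link between them carries only a few bits, cross-correlating the raw signals is impossible. One must then ask how much reliability each bit can buy.

Weiss, Kochman and Wornell proposed *extremum encoding* for this task, first for real signals [1] and then for complex baseband signals [2]. The encoder sends the index of the largest of $N=2^k$ samples, an idea used earlier for correlation inference [3, 4]. For a fixed delay spread, Theorem 1 of [2] gives this scheme's error exponent as $\mathrm{SNR}/(2+\mathrm{SNR})$, which stays below one at every SNR. The journal paper [5] analyzes the maximum-index estimator with a growing delay spread.

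These works analyze one particular scheme. Bounds for all schemes are available for correlation estimation and testing without a delay [4, 6, 7]. Extremum encoding has also been applied to detection [8, 9], and for that problem [9] lists a converse and a shorter observation time as open questions. We know of no earlier published matching bounds over all schemes for the TDE model of [2].

Our main contributions, for that model at a fixed finite SNR, are as follows:

- *A better scheme:* The encoder prepares several patterns of extrema and sends the one with the smallest sidelobes. For a subexponential delay spread, $O(k+d_m)$ samples suffice to come within any fixed distance of the exponent $\mathrm{SNR}/2$.
- *Matching converses:* For a subexponential delay spread, we find the optimal exponent as a function of $N$, outside transition ranges of width $O(k)$. It jumps at $N=2d_m$ and at $N=4d_m$.
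- *Exponential delay spreads:* We find the optimal exponent at every growth rate for short and for long observation windows, and the growth rate at which consistency is lost.

The converses combine Gaussian isoperimetry [10], Fathi's transport inequality [11], and the Plotkin, Elias and straight-line arguments of coding theory [12, 13].

## 2. Problem Formulation

We use the model of [2]. The encoder observes $x[0],\dots,x[N-1]$, and the decoder observes
$$y[n]=\rho\,x[n-d]+\bar\rho\,z[n].\tag{1}$$
Here

- $x$ and $z$ are independent iid $\mathcal{CN}(0,1)$ sequences indexed by $\mathbb Z$;
- $d$ is independent of them and uniform on $\mathcal D=\{-d_m,\dots,d_m\}$, with $d_m\ge1$; and
- $\rho=|\rho|e^{\jmath\theta}$, where $0<|\rho|<1$ is fixed, $\theta$ is unknown, and $\bar\rho=\sqrt{1-|\rho|^2}$.

Throughout, $t_+=\max(t,0)$ and
$$s\triangleq\mathrm{SNR}=|\rho|^2/\bar\rho^2,\qquad K\triangleq k\ln2,\qquad M\triangleq2d_m+1.$$

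A *scheme* consists of two measurable maps, which may depend on $s$ but not on $\theta$. The encoder maps its samples to one of $2^k$ messages. The decoder maps the message and any finite stretch of $y$ to an estimate $\hat d$. We study
$$\epsilon^*=\epsilon^*(k,d_m,N)\triangleq\inf_{\text{schemes}}\ \sup_\theta\ \mathbb P(\hat d\ne d).$$
Both $d_m$ and $N$ may depend on $k$. We assume that the limit
$$R\triangleq\lim_{k\to\infty}\tfrac1k\log_2d_m$$
exists and is finite. The *optimal exponent* is $\lim_{k\to\infty}-\frac1k\log_2\epsilon^*$, when it exists.

## 3. A Screened Compression-Estimation Scheme

Fix a large integer $\kappa$. Put $B=\lfloor k/\kappa\rfloor-1$, $n_A=\kappa2^\kappa B$ and $\xi=2\kappa4^{-\kappa}$. The extrema are taken from a fixed set of times that barely overlaps its own shifts.

**Lemma 1.** *For large $k$, there is a set $\mathcal A$ of $n_A$ integers, within an interval of length $16^\kappa k$, such that $|\mathcal A\cap(\mathcal A+\ell)|\le\xi B$ for all $\ell\ne0$.*

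**Proof of Lemma 1.** Choose an independent uniform point in each of $n_A$ consecutive intervals of length $8^\kappa$. For $\ell\ne0$, the overlap has mean at most $n_A8^{-\kappa}=\xi B/2$. Moving one point changes it by at most 2. By the bounded differences inequality [14], it exceeds $\xi B$ with probability at most $\exp(-n_A64^{-\kappa}/2)$. A union bound over the $O(k)$ relevant lags finishes the proof. ∎

Partition $\mathcal A$ into $\kappa$ groups, each made of $B$ blocks of $2^\kappa$ points. The scheme has three versions, which differ in the set $\mathcal G$ of *screened* lags.

| Version | $\mathcal G$ | First point of $\mathcal A$ | Sufficient $N$ |
|---|---|---|---|
| 0 | empty | $0$ | $16^\kappa k$ |
| 1 | $\{1,\dots,2d_m\}$ | $0$ | $16^\kappa k+2d_m$ |
| 2 | $\{\pm1,\dots,\pm2d_m\}$ | $2d_m$ | $16^\kappa k+4d_m$ |

**Screened Extremum Encoding:** In each block of group $i$, find the index that maximizes $\Re x[n]$. Let $\mathcal S_i$ be the set of these $B$ indices, and let
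$$X_i(\ell)\triangleq B^{-1/2}\sum_{n\in\mathcal S_i}x[n+\ell].$$
Choose the $i$ that minimizes $\max_{\ell\in\mathcal G}|X_i(\ell)|$, taking $i=1$ in version 0. Send $i$ and $\mathcal S_i$, using $\lceil\log_2\kappa\rceil+\kappa B\le k$ bits.

**Estimation:** The decoder computes
$$u_\ell\triangleq\frac1{\bar\rho\sqrt{BK}}\Big|\sum_{n\in\mathcal S_i}y[n+\ell]\Big|,\qquad\ell\in\mathcal D.$$
In versions 0 and 2 it outputs $\arg\max_\ell u_\ell$, which requires no knowledge of the SNR. In version 1 it outputs a minimizer of
$$\Lambda(\ell)\triangleq(\sqrt s-u_\ell)_+^2+\max\Big\{\max_{\ell'>\ell}u_{\ell'}^2,\ \max_{\ell'<\ell}\frac{u_{\ell'}^2}{1+s}\Big\},\tag{2}$$
where $\ell'$ ranges over $\mathcal D$ and an empty maximum is zero.

### 3.1. A Sidelobe-Based Interpretation of the Scheme

At high SNR, extremum encoding fails mainly because the signal itself has a second large sample near the reported one. The encoder can see this and report a different peak at almost no cost. The step resembles expurgation in channel coding [15] and selected mapping in multicarrier transmission [16].

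A wrong delay may lie up to $2d_m$ samples to either side of the true one. Depending on its length, the encoder's window covers this range on no side, on one side or on both. These cases give the three exponents below.

### 3.2. Algorithmic Complexity

For fixed $\kappa$, the block maxima take $O(k)$ operations. The sequences $X_i(\ell)$ and $u_\ell$ come from correlations, and (2) needs only running maxima. With the FFT, the total is $O((k+d_m)\log(k+d_m))$, compared with $O(2^k+d_m)$ in [2]. The constants grow quickly with $\kappa$ and have not been optimized.

## 4. Statistical Performance Analysis

Define $R_1\triangleq s^2/(2+s)^2$ and $R_2\triangleq s(1+s)/(2+s)^2$, and let
$$E_0(R)\triangleq\begin{cases}\dfrac s{2+s}-R,&R\le R_2,\\[2mm]\big(\sqrt s-\sqrt{(1+s)R}\big)_+^2,&R\ge R_2,\end{cases}\qquad E_2(R)\triangleq\begin{cases}\dfrac s2(1-\sqrt R)^2,&R\le R_1,\\[2mm]E_0(R),&R\ge R_1,\end{cases}$$
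$$E_1\triangleq\max_{0\le\lambda\le1}\ s\lambda(1-\lambda)\Big(1+\frac1{1+\lambda s}\Big).$$
Then $s/(2+s)<E_1<s/2$, where the first inequality follows by taking $\lambda=1/2$. For $R<R_1$ we have $E_2(R)-E_0(R)=(1+s/2)(\sqrt{R_1}-\sqrt R)^2>0$.

**Theorem 1 (Subexponential delay spread).** *Let $R=0$.*

*(a) If $N\le2d_m$ and $N/k\to\infty$, the optimal exponent is $s/(2+s)$.*

*(b) If $N\le4d_m$ and $(N-2d_m)/k\to\infty$, it is $E_1$.*

*(c) If $(N-4d_m)/k\to\infty$, it is $s/2$.*

**Theorem 2 (Exponential delay spread).** *Let $R>0$ and $N/k\to\infty$.*

*(a) If $\limsup N/d_m<2$, the optimal exponent is $E_0(R)$.*

*(b) If $(N-4d_m)/k\to\infty$, it is $E_2(R)$.*

*(c) If $R\ge R_1$, it is $E_0(R)=E_2(R)$, with no further condition on $N$.*

In the setting of [2], we can determine $\epsilon^*$ up to a polynomial factor.

**Theorem 3 (Fixed delay spread).** *For all $k$, $d_m$ and $N$,*
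$$\epsilon^*\ge Q\big(\sqrt{sk\ln2}\big),\tag{3}$$
*where $Q$ is the standard normal tail function. For fixed $d_m$ and $N=2^k$,*
$$\epsilon^*=O\big(k^{1+s(2d_m+1)}\,2^{-ks/2}\big).\tag{4}$$

Corollary 1 of [2] gives consistency for $R<s/(2+s)$. The threshold over all schemes is as follows.

**Corollary 1 (Consistency threshold).** *Let $N/k\to\infty$. If $R<|\rho|^2$, then $\epsilon^*\to0$. If $R>|\rho|^2$, then $\liminf\epsilon^*\ge1/64$.*

Section 4.1 proves the upper bounds on $\epsilon^*$ in these four statements, and Section 4.2 proves the lower bounds.

Let $\gamma$ be the law of $Z\sim\mathcal{CN}(0,I)$ in $\mathbb C^n$, for any $n$, and put $\Psi(t)\triangleq Q(\sqrt2\,t)$. Then $\Psi(t)\le\frac12e^{-t^2}$ for $t\ge0$, and $\ln\Psi((t+o(1))\sqrt K)=-Kt_+^2+o(K)$. We use four known facts, stated in this normalization.

- **(F1)** *Concentration* [14]. For $t\ge0$, $\mathbb P(\|Z\|\ge\sqrt n+t)\le e^{-t^2}$.
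- **(F2)** *Neyman–Pearson.* If $\mathbb P(c+Z\in F)\ge\Psi(t)$, then $\mathbb P(c'+Z\in F)\ge\Psi(t+\|c-c'\|)$. Also, the two error probabilities of any test between $c+Z$ and $c'+Z$ sum to at least $2\Psi(\|c-c'\|/2)$.
- **(F3)** *Isoperimetry* [10]. If $G$ is closed and $\gamma(G)\ge\Psi(t)$, the points within distance $h\ge0$ of $G$ have measure at least $\Psi(t-h)$.
- **(F4)** *Fathi's inequality* [11, Thm. 1.1]. If $\mu$ has mean zero, then $\mu$ and $\mu'$ have a coupling $(X,X')$ with $\mathbb E\|X-X'\|^2\le D(\mu\|\gamma)+D(\mu'\|\gamma)$, where $D$ is relative entropy in nats.

### 4.1. Proof of the Upper Bounds

We let $k\to\infty$ first and then $\kappa\to\infty$. For fixed $\kappa$, the relevant version of the scheme fits in the window once $k$ is large. Call an event *negligible* if its probability is at most $e^{-c_\kappa K}$ for large $k$, where $c_\kappa\to\infty$. All bounds below are uniform in $d$ and $\theta$.

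Condition on $d$, and define $Z_i(\ell)$ like $X_i(\ell)$, with $z'[n]=z[n+d]$ in place of $x[n]$. For the transmitted $i$,
$$u_{d+\ell}=\big|\sqrt s\,e^{\jmath\theta}X_i(\ell)+Z_i(\ell)\big|/\sqrt K.$$
For $0<|\ell|\le2d_m$, let $X_i^\circ(\ell)$ and $Z_i^\circ(\ell)$ retain only the terms with $n+\ell\notin\mathcal A$. Suppressing $i$, put
$$a_\ell=|X_i^\circ(\ell)|/\sqrt K,\qquad v_\ell=|Z_i^\circ(\ell)|/\sqrt K,\qquad w_0=|Z_i(0)|/\sqrt K.$$

**Lemma 2.** *There are constants $\delta=\delta_\kappa\to0$ such that, outside a negligible event, the transmitted pattern satisfies*
$$u_d\ge\sqrt s-w_0-\delta,\qquad u_{d+\ell}\le\sqrt s\,a_\ell+v_\ell+\delta\ \ (\ell\ne0),\qquad a_\ell\le\sqrt R+\delta\ \ (\ell\in\mathcal G).$$

**Proof of Lemma 2.** Put $\eta=\kappa^{-1/4}$.

*The peak.* Let $g$ be the maximum of $\Re x[n]$ over a block, and let $\tau=(1-\eta/4)\sqrt{\kappa\ln2}$. If $g<\tau$, then $g$ is at least the real part of the first sample, and all the other real parts are below $\tau$. Hence, for large $\kappa$,
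$$\mathbb Ee^{-\kappa g}\le e^{-\kappa\tau}+e^{\kappa^2/4}(1-\Psi(\tau))^{2^\kappa-1}\le2e^{-\kappa\tau},$$
because $2^\kappa\Psi(\tau)$ grows faster than any power of $\kappa$. By Chernoff's bound, the average of $B$ block maxima falls below $(1-\eta/2)\sqrt{\kappa\ln2}$ with probability at most $\big(2e^{-\kappa\eta\sqrt{\kappa\ln2}/4}\big)^B$. This is negligible, since $\eta\sqrt\kappa\to\infty$. Outside these events, $|X_i(0)|\ge(1-\eta)\sqrt K$ for all $i$, which gives the first inequality.

*Overlaps.* By (F1), outside a negligible event, the restrictions of $x$ and $z'$ to $\mathcal A$ have norm at most $2\sqrt{n_A}$. Lemma 1 and the Cauchy–Schwarz inequality then give
$$|X_i(\ell)-X_i^\circ(\ell)|\le2\sqrt{\xi n_A}\le\eta\sqrt K,\tag{5}$$
and the same holds for $Z_i$. This gives the second inequality.

*Screening.* Condition on $x$ restricted to $\mathcal A$, which fixes all the sets $\mathcal S_i$. For any $\ell_1,\dots,\ell_\kappa\in\mathcal G$, the vector $(X_i^\circ(\ell_i))_{i\le\kappa}$ is circular Gaussian with variances at most 1. Its covariances vanish when $\ell_i=\ell_j$, and otherwise lie in $[0,\xi]$ by Lemma 1. Its covariance matrix therefore has norm at most $1+\kappa\xi\le(1+\eta)^2$.

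Put $\tau_1=\sqrt{\ln(4d_m)+\eta^2K}$. By (F1), all $\kappa$ coordinates exceed $(1+\eta)(1+\tau_1)$ in magnitude with probability at most $e^{-\kappa\tau_1^2}$. Summing over at most $(4d_m)^\kappa$ tuples gives $e^{-\sqrt\kappa K}$. So, outside a negligible event, some $i$ has $|X_i^\circ(\ell)|\le(1+\eta)(1+\tau_1)$ for all $\ell\in\mathcal G$. By (5), the transmitted pattern obeys the same bound with $2\eta\sqrt K$ added. This gives the third inequality. ∎

Now fix $i$ and condition on $x$ restricted to $\mathcal A$. Each of $a_\ell,v_\ell,w_0$ exceeds $t\ge0$ with probability at most $e^{-Kt^2}$. The variables $a_\ell$ and $v_\ell$ are independent, and $w_0$ is independent of the whole family $(a_\ell,v_\ell)_\ell$. Thus, for $a,v,w\ge0$,
$$\mathbb P(w_0\ge w,\ \exists\ell:\ a_\ell\ge a,\ v_\ell\ge v)\le e^{-Kw^2}\min\{1,\,4d_me^{-K(a^2+v^2)}\}.$$
Sum this over a grid of mesh $1/K$ in a fixed cube. The probability that some triple leaves the cube has an arbitrarily large exponent if the cube is large enough. For every fixed nonempty $\mathcal T\subset[0,\infty)^3$, we obtain
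$$\mathbb P\big(\exists\ell:(a_\ell,v_\ell,w_0)\in\mathcal T\big)\le e^{-K\inf_{\mathcal T}I+o(K)},\qquad I\triangleq w^2+(a^2+v^2-R)_+.\tag{6}$$
A union bound over the $\kappa$ values of $i$ extends (6) to the transmitted pattern.

We apply (6) to closed sets that shrink as $\delta\downarrow0$. Since $I$ is continuous and tends to infinity at infinity, it suffices to bound $I$ at $\delta=0$.

**Version 0.** By Lemma 2, an error requires a triple with $\sqrt s\,a+v+w\ge\sqrt s-2\delta$. At $\delta=0$, Cauchy–Schwarz gives $a^2+v^2+w^2\ge s/(2+s)$, so $I\ge s/(2+s)-R$. With $h=\sqrt{a^2+v^2}$, it also gives
$$I\ge\big(\sqrt s-\sqrt{1+s}\,h\big)_+^2+(h^2-R)_+.$$
The right side is nonincreasing for $h\le\sqrt R$ and nondecreasing for $h\ge\max(\sqrt R,\sqrt{R_2})$. For $R\ge R_2$, its minimum is therefore at $h=\sqrt R$. Hence $I\ge E_0(R)$ for all $R$. In particular, $\epsilon^*\to0$ when $R<|\rho|^2$ and $N/k\to\infty$.

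**Version 2.** Now the triple also satisfies $a\le\sqrt R+\delta$. For $R\le R_1$ and $\delta=0$, we have $v^2+w^2\ge s(1-a)^2/2$. Therefore
$$I\ge a^2+\tfrac s2(1-a)^2-R\ge\tfrac s2(1-\sqrt R)^2,$$
since $a^2+s(1-a)^2/2$ decreases on $[0,\sqrt{R_1}]$. Together with the previous case, this gives $I\ge E_2(R)$ for all $R$.

**Version 1, with $R=0$.** For $p,q>0$ and $u\ge0$, we have $p(\sqrt s-u)_+^2+qu^2\ge spq/(p+q)$. So for $\ell<\ell'$, $0<\lambda<1$ and $\bar\lambda=1-\lambda$,
$$\begin{aligned}\lambda\Lambda(\ell)+\bar\lambda\Lambda(\ell')&\ge\Big[\lambda(\sqrt s-u_\ell)_+^2+\frac{\bar\lambda u_\ell^2}{1+s}\Big]+\Big[\bar\lambda(\sqrt s-u_{\ell'})_+^2+\lambda u_{\ell'}^2\Big]\\&\ge\frac{s\lambda\bar\lambda}{1+\lambda s}+s\lambda\bar\lambda.\end{aligned}$$
At most one delay can thus have a score below $E_1$, and an error forces $\Lambda(d)\ge E_1$. By Lemma 2, some triple then satisfies
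$$(w+\delta)^2+c\,(\sqrt s\,a+v+\delta)^2\ge E_1,$$
where either $c=1$ and $a\le\delta$, or $c=1/(1+s)$. At $\delta=0$, both cases give $I=a^2+v^2+w^2\ge E_1$.

This proves achievability in Theorems 1 and 2.

**Proof of (4).** A single screened peak suffices here. Cut the window into cells of $4d_m+1$ samples, and put $\tau^2=K-(4d_m+2)\ln(2k)$. Call a cell *good* if its center has $|x|\ge\tau$ and its other samples have $|x|^2\le1/k$. Each cell is good with probability at least $e^{-\tau^2}(2k)^{-4d_m}=4k^22^{-k}$. So no cell is good with probability $e^{-\Omega(k^2)}$.

Send the center $j$ of a good cell, and use the decoder of [2], namely $\arg\max_{\ell\in\mathcal D}|y[j+\ell]|$. A given wrong delay can win only if two independent noise samples satisfy $|z_1|+|z_2|\ge\sqrt s(\tau-k^{-1/2})$. This implies $|z_1|^2+|z_2|^2\ge\zeta\triangleq s(\tau^2-2)/2$, which has probability $(1+\zeta)e^{-\zeta}$. A union bound over the $2d_m$ wrong delays gives (4). ∎

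### 4.2. Proof of the Lower Bounds

We need two lemmas. Call a pair of laws $(P,P')$ *$(\alpha,\beta)$-hard* if every measurable $F$ has $P(F^c)\ge\alpha$ or $P'(F)\ge\beta$.

**Lemma 3.** *(i) If $(P_j,P_j')$ is $(\alpha_j,\beta_j)$-hard for $j=1,2$, then $(P_1\otimes P_2,P_1'\otimes P_2')$ is $(\alpha_1\alpha_2,\beta_1\beta_2)$-hard.*

*(ii) Let $X$ be independent of $Z$, with density at most $2e^{K'}$ relative to $\gamma$, and put $b=\sqrt{K'+1}$. Let $P$ be the law of $\sqrt sX+Z$, and let $\nu=\mathcal{CN}(0,(1+s)I)$. For $0\le u\le\sqrt s\,b$, the pair $(P,\nu)$ is $\big(\frac12\Psi(\sqrt s\,b-u),\,\Xi(u)\big)$-hard, where*
$$\Xi(u)\triangleq\Psi\Big(\frac{\sqrt s\,u}{1+s}\Big)\Psi\Big(\frac u{1+s}\Big).$$

**Lemma 4.** *Let $c_1,\dots,c_L$ lie in a ball of radius $h$, and let $\Omega_1,\dots,\Omega_L$ be disjoint measurable sets. If $0\le\alpha\le1$, $p\ge1$ is an integer and $L\Psi(t)\ge p$, then*
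$$\max_i\mathbb P(c_i+Z\notin\Omega_i)\ge\Psi(\sqrt\alpha\,h-t)\,\Psi\Big(h\sqrt{(1-\alpha)(1+1/p)/2}\Big).\tag{7}$$

Lemma 3(ii) plays the role that reverse hypercontractivity plays in [7]. Lemma 4 is a form of the classical straight-line bound [12, 13]. We prove both in the form needed.

**Proof of Lemma 3.** (i) Suppose $(P_1\otimes P_2)(F^c)<\alpha_1\alpha_2$. The points $y_1$ whose sections satisfy $P_2(F_{y_1}^c)\ge\alpha_2$ have $P_1$-measure below $\alpha_1$. The remaining points thus have $P_1'$-measure at least $\beta_1$, and each has $P_2'(F_{y_1})\ge\beta_2$.

(ii) Put $w=\sqrt s\,b-u$ and $a=\sqrt s\,u/(1+s)\le b$. Suppose $P(F^c)<\Psi(w)/2$. By Markov's inequality, $X$ lies with probability at least $1/2$ in the closed set
$$G=\{x:\mathbb P(\sqrt s\,x+Z\notin F)\le\Psi(w)\}.$$
Hence $\gamma(G)\ge e^{-K'}/4\ge\Psi(b)$. By (F3), the points within $b-a$ of $G$ have measure at least $\Psi(a)$. By (F2), each such point $x'$ satisfies
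$$\mathbb P(\sqrt s\,x'+Z\in F)\ge\Psi\big(\sqrt s(b-a)-w\big)=\Psi\big(u/(1+s)\big).$$
Integrating over $x'\sim\gamma$ gives $\nu(F)\ge\Xi(u)$. ∎

**Proof of Lemma 4.** Center the ball at the origin. Represent $c_i+Z$ as $\sqrt\alpha\,Y_1+\sqrt{1-\alpha}\,Y_2$, where $Y_1=\sqrt\alpha\,c_i+Z_1$ and $Y_2=\sqrt{1-\alpha}\,c_i+Z_2$ have independent standard noises. Let $q$ be the second factor on the right of (7). Let $F_i$ be the set of values of $Y_1$ given which $c_i$ has error probability below $q$.

Any $p+1$ of the points satisfy $\sum_{i<j}\|c_i-c_j\|^2\le(p+1)^2h^2$. Two of them are therefore within squared distance $2h^2(1+1/p)$. By (F2) applied to $Y_2$, the conditional error probabilities of these two sum to at least $2q$.

So no point lies in more than $p$ of the sets $F_i$, and some $i$ has $\gamma(F_i)\le p/L\le\Psi(t)$. For this $i$, (F2) gives $\mathbb P(Y_1\notin F_i)\ge\Psi(\sqrt\alpha\,h-t)$. Outside $F_i$, the conditional error probability is at least $q$. ∎

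Now take any scheme. Let $\epsilon$ be its error probability when $\sigma=e^{\jmath\theta}$ is a uniform random sign. This is at most its worst-case error probability, so it suffices to bound $\epsilon$ from below.

We may assume that the decoder reads an interval $W\supset[-d_m,d_m+N-1]$. After scaling, it sees
$$Y=\sqrt s\,\sigma V_d+Z,\qquad V_d=(x[n-d])_{n\in W}.$$
Given a message of probability $p_m>0$, the vector $V_d$ has density at most $1/p_m$ relative to $\gamma$.

**Step 1: Proof of (3) and Theorem 1(c).** Given the message, each $\sigma V_d$ has mean zero and relative entropy at most $\ln(1/p_m)$. By (F4), the vectors for any two delays can be coupled with mean squared distance at most $2\ln(1/p_m)$.

The function $t\mapsto\Psi(\sqrt t)$ is convex and decreasing. By (F2) and Jensen's inequality, the conditional error probabilities of the two delays average at least $\Psi\big(\sqrt{(s/2)\ln(1/p_m)}\big)$. Average over pairs of delays and over messages, and apply Jensen's inequality again. Since $\sum_mp_m\ln(1/p_m)\le K$, we obtain $\epsilon\ge\Psi(\sqrt{sK/2})$, which is (3).

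For the remaining steps we fix one message. The messages with $p_m\ge e^{-K}/2$ have total probability at least $1/2$, so one of them has conditional error probability at most $2\epsilon$. Condition on it, and let $\Omega_d$ be the decision regions. Let $e_d$ be the error probability given $d$ and $\sigma=1$. The average $\bar e$ of the $e_d$ is at most $4\epsilon$. Put $b=\sqrt{K+1}$.

**Step 2: The bound $E_2(R)$ for $R>0$ and any $N$.** At least $M/2$ delays have $e_d\le2\bar e$. For each of them, Markov's inequality shows that $V_d$ lies with probability at least $1/2$ in
$$G_d=\{x:\mathbb P(\sqrt s\,x+Z\notin\Omega_d)\le4\bar e\}.$$
Thus $\gamma(G_d)\ge e^{-K}/4\ge\Psi(b)$.

For $a\le b$, the $(b-a)$-neighborhood of each such $G_d$ has measure at least $\Psi(a)$, by (F3). Some point therefore lies in $L\ge M\Psi(a)/2$ of these neighborhoods. From each corresponding $G_d$, choose a point $x_d$ within $b-a$ of it. Apply Lemma 4 to the points $\sqrt s\,x_d$, with $h=\sqrt s(b-a)$ and $p=k$. Whenever $M\Psi(a)\Psi(t)\ge2k$, this gives
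$$16\epsilon\ge\Psi(\sqrt\alpha\,h-t)\,\Psi\Big(h\sqrt{(1-\alpha)(1+1/k)/2}\Big).\tag{8}$$

Take $(a,t)=\zeta\sqrt K(a_0,t_0)$ with $a_0^2+t_0^2=R$ and $0<\zeta<1$. The condition then holds for large $k$. Letting $k\to\infty$ and then $\zeta\to1$ bounds the exponent by
$$\big(\sqrt{\alpha s}(1-a_0)-t_0\big)_+^2+(1-\alpha)\tfrac s2(1-a_0)^2.$$
This equals $E_2(R)$ for the following choices.

| Range | $a_0$ | $t_0$ | $\alpha$ |
|---|---|---|---|
| $0<R\le R_1$ | $\sqrt R$ | $0$ | $0$ |
| $R_1\le R\le R_2$ | $\sqrt{R_1}$ | $\sqrt{R-R_1}$ | $(R-R_1)/(R_2-R_1)$ |
| $R_2\le R\le s/(1+s)$ | $\sqrt{sR/(1+s)}$ | $\sqrt{R/(1+s)}$ | $1$ |

If $R>s/(1+s)=|\rho|^2$, use the last row with $\zeta=1$, replacing $R$ by some $R'\in(|\rho|^2,\min\{R,1\})$. Both factors in (8) are then eventually at least $1/2$, so $\epsilon\ge1/64$. This completes Theorem 2(b), Theorem 2(c) and Corollary 1.

**Step 3: Short windows.** In Theorems 1(a) and 2(a), only $R<R_1$ remains. Put $L=\lfloor d_m-N/2\rfloor+1$. Under either hypothesis, $L=e^{RK+o(K)}$.

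Let $\mathcal D_1$ and $\mathcal D_2$ consist of the $L$ smallest and the $L$ largest delays. Since $2L\le2d_m-N+2$, we can split $W$ into intervals $W_1,W_2$ with $d+[0,N-1]\subset W_j$ for all $d\in\mathcal D_j$. Write $Y=(Y_1,Y_2)$ accordingly, and let $\nu_j=\mathcal{CN}(0,(1+s)I)$ on $\mathbb C^{W_j}$. For $d\in\mathcal D_1$, the part $Y_2$ has law $\nu_2$ and is independent of $Y_1$. The symmetric statement holds for $\mathcal D_2$.

Set
$$u=\frac{1+s}{2+s}\sqrt s\,b,\qquad\alpha=\tfrac12\Psi\Big(\frac{\sqrt s\,b}{2+s}\Big),\qquad q=\tfrac14L\,\Xi(u).$$
Since $\Xi(u)=e^{-R_2K+o(K)}$, we have $q\le1/2$ for large $k$. For $d\in\mathcal D_1$, define
$$F_d=\big\{y_1:\nu_2\{y_2:(y_1,y_2)\notin\Omega_d\}<q\big\},$$
and define $F_d$ symmetrically for $d\in\mathcal D_2$. Within each group these sets are disjoint, because $q\le1/2$.

Call $d\in\mathcal D_j$ *reliable* if $e_d<q\alpha$. For such a delay, $\mathbb P(Y_j\notin F_d)\le e_d/q<\alpha$. Lemma 3(ii) then gives $\nu_j(F_d)\ge\Xi(u)$.

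Suppose that each group has at least $L/2$ reliable delays. Then $F^{(j)}=\bigcup_{d\in\mathcal D_j}F_d$ has measure $\pi_j\triangleq\nu_j(F^{(j)})\ge2q$. By the definition of $F_d$, the event $\{y_j\in F^{(j)},\ \hat d\notin\mathcal D_j\}$ has $(\nu_1\otimes\nu_2)$-measure below $q\pi_j$. These two events cover $F^{(1)}\times F^{(2)}$, so
$$\pi_1\pi_2<q(\pi_1+\pi_2).$$
This is impossible when $\pi_1,\pi_2\ge2q$.

Hence at least $L/2$ delays are unreliable, and
$$4\epsilon\ge\bar e\ge\frac{Lq\alpha}{2M}=\exp\Big(-K\Big[R_2+\frac s{(2+s)^2}-R\Big]+o(K)\Big).$$
The bracket equals $s/(2+s)-R$. This completes Theorems 1(a) and 2(a).

**Step 4: Intermediate windows.** Let $R=0$ and $2d_m<N\le4d_m$. We use only the two delays $\pm d_m$.

On the interval $W_0=[d_m,N-1-d_m]$, the decoder sees a noisy copy of the *tail* $x_T=(x[2d_m],\dots,x[N-1])$ if $d=-d_m$. It sees a noisy copy of the *head* $x_H=(x[0],\dots,x[N-1-2d_m])$ if $d=d_m$. Head and tail are disjoint because $N\le4d_m$. Let $W_1$ and $W_2$ be the parts of $W$ to the left and right of $W_0$.

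*Information in the head and tail.* Let $\mu$ be the conditional law of the encoder's samples. It has density $f\le2e^K$ relative to $\gamma$, with marginal densities $f_T$ and $f_H$. Each marginal density is below $e^{-2}$ with $\mu$-probability at most $e^{-2}$. By the pigeonhole principle, there are integers $i_T,i_H\in[-2,K+\ln2]$ for which the sets
$$C_T=\{\lfloor\ln f_T\rfloor=i_T\},\qquad C_H=\{\lfloor\ln f_H\rfloor=i_H\}$$
satisfy $\mu(x_T\in C_T,\,x_H\in C_H)\ge\omega\triangleq\frac1{2(K+4)^2}$. Head and tail are independent under $\gamma$, so
$$\omega\le2e^K\gamma(C_T)\gamma(C_H)\le2e^{K-i_T-i_H}.\tag{9}$$

*A close head and tail.* Given $d=-d_m$, consider the error probability conditional on $x_T$ and $\sigma$. Its maximum over $\sigma$ has mean at most $4M\epsilon$. Delete from $C_T$ the points where this maximum exceeds $\epsilon'\triangleq8M\epsilon/\omega$. The remaining set $C_T'$ has $\mu$-probability at least $\omega/2$, so $\gamma(C_T')\ge\omega e^{-i_T-1}/2$. Define $C_H'$ in the same way, using $d=d_m$.

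Apply (F4) to $\gamma$ conditioned on the symmetric sets $C_T'\cup(-C_T')$ and $C_H'\cup(-C_H')$. We obtain $x_T\in C_T'$, $x_H\in C_H'$ and signs $\sigma,\sigma'$ with
$$\|\sigma x_T-\sigma'x_H\|^2\le\Delta^2\triangleq i_T+i_H+2\ln(2e/\omega).$$

*A product test.* Conditioned on $(-d_m,\sigma,x_T)$ and on $(d_m,\sigma',x_H)$, the observation on $(W_1,W_0,W_2)$ has the respective laws
$$P_1\otimes\mathcal{CN}(\sqrt s\,\sigma x_T,I)\otimes\nu_2,\qquad\nu_1\otimes\mathcal{CN}(\sqrt s\,\sigma'x_H,I)\otimes P_2.\tag{10}$$
Here $\nu_j=\mathcal{CN}(0,(1+s)I)$ on $\mathbb C^{W_j}$. The conditional densities satisfy $f/f_T\le2e^{K-i_T}$ and $f/f_H\le2e^{K-i_H}$. So Lemma 3(ii) applies to $P_1$ with $b_1=\sqrt{K-i_T+1}$, and to $P_2$ with $b_2=\sqrt{K-i_H+1}$. The region $\Omega_{-d_m}$ separates the two laws in (10) with both error probabilities at most $\epsilon'$.

Pass to a subsequence that attains $\limsup(-K^{-1}\ln\epsilon)$ and along which $\Delta^2/K$, $b_1^2/K$ and $b_2^2/K$ converge. Call their limits $\beta,\beta_1,\beta_2$. Then $\beta+\beta_1+\beta_2=2$, and (9) gives $\beta\le1$.

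Fix $\lambda\in[0,1]$ and put $\bar\lambda=1-\lambda$. By (F2), the middle pair in (10) is $(\Psi(\bar\lambda\sqrt s\Delta),\Psi(\lambda\sqrt s\Delta))$-hard. Apply Lemma 3(ii) to the first pair, and to the last pair with its order reversed, taking respectively
$$u=\frac{\lambda(1+s)}{1+\lambda s}\sqrt s\,b_1,\qquad u=\frac{\bar\lambda(1+s)}{1+\bar\lambda s}\sqrt s\,b_2.$$
Lemma 3(i) now gives $\epsilon'\ge\exp(-K\max\{\phi_-,\phi_+\}+o(K))$, where
$$\phi_-=s\bar\lambda^2\Big[\beta+\frac{\beta_1}{(1+\lambda s)^2}+\frac{(1+s)\beta_2}{(1+\bar\lambda s)^2}\Big],\qquad\phi_+=s\lambda^2\Big[\beta+\frac{(1+s)\beta_1}{(1+\lambda s)^2}+\frac{\beta_2}{(1+\bar\lambda s)^2}\Big].$$

Since $\phi_+$ vanishes at $\lambda=0$ and $\phi_-$ vanishes at $\lambda=1$, they agree at some $\lambda$. Put $\lambda_0=\min(\lambda,\bar\lambda)$. Their common value is
$$\lambda\phi_-+\bar\lambda\phi_+=s\lambda\bar\lambda\Big[\beta+\frac{\beta_1}{1+\lambda s}+\frac{\beta_2}{1+\bar\lambda s}\Big]\le s\lambda_0(1-\lambda_0)\Big[\beta+\frac{2-\beta}{1+\lambda_0s}\Big]\le E_1,$$
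where the last step uses $\beta\le1$. Finally, $\epsilon'=\epsilon\,e^{o(K)}$ because $R=0$. This proves Theorem 1(b) and completes all the proofs. ∎

## 5. Numerical Results

The table evaluates the three exponents of Theorem 1. The first is also the exponent of the scheme in [2].

| SNR | $s/(2+s)$ | $E_1$ | $s/2$ |
|---|---|---|---|
| 0 dB | 0.333 | 0.419 | 0.5 |
| 10 dB | 0.833 | 2.93 | 5 |
| 20 dB | 0.980 | 25.5 | 50 |

These are limits as $k\to\infty$. We report no simulations and make no claim about the size of the gain for short messages.

## 6. Concluding Remarks

For the white Gaussian baseband model with a fixed delay spread and $N\gg k$, the best one-way error exponent is $\mathrm{SNR}/2$. The saturation of extremum encoding at high SNR can therefore be removed by screening sidelobes. For subexponential delay spreads, saturation is unavoidable when the encoder observes at most $2d_m$ samples.

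Two cases remain open. The first is $0<R<R_1$ with $N$ between about $2d_m$ and $4d_m$, where we have only the bounds $E_0(R)$ and $E_2(R)$. The second is the set of transition ranges in which $N$, $N-2d_m$ or $N-4d_m$ is positive and $O(k)$.
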